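# A Rigidity Theorem Concerning Uniform Ergodic Theorems and Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel showed that along the trajectories of an ergodic transformation the Glivenko-Cantelli property is characterized neither by the condition of Vapnik and Chervonenkis nor by that of Talagrand. We determine exactly how each of these three properties passes from one transformation to another. In particular, two transformations have the same Glivenko-Cantelli classes if and only if they have the same orbits.

Key Words: Uniform ergodic theorem, Glivenko-Cantelli class, Vapnik-Chervonenkis entropy, orbit equivalence, amenability.

## 1 Introduction

A uniform ergodic theorem asserts that one long trajectory estimates the probabilities of all the sets in a class at once. For a single set the choice of dynamics is immaterial, since every ergodic transformation gives the same limit. For an infinite class the choice matters, and one may ask how much of the dynamics can be recovered from its uniform ergodic theorems.

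Let $(\mathcal X,\mathcal B,P)$ be a non-atomic standard probability space. Throughout, a *class* is a non-empty countable family $\mathcal C\subseteq\mathcal B$, and a *process* is a stationary ergodic sequence $\mathbf Y=\{Y_i\}$ with marginal distribution $P$. The class $\mathcal C$ is *Glivenko-Cantelli* for $\mathbf Y$ if

$$\sup_{C\in\mathcal C}\left|\frac1n\sum_{i=0}^{n-1}I_C(Y_i)-P(C)\right|\to0\quad\text{w.p.1.}\tag{1}$$

A *transformation* will always be an invertible, measure-preserving, ergodic map $T$ of $\mathcal X$. We identify it with the process $Y_i(x)=T^ix$.

For independent sequences, (1) was characterized by Vapnik and Chervonenkis (1971) and by Talagrand (1987). Nobel (1995) used Rokhlin towers to show that both characterizations fail for every transformation. Peškir and Weber (1996) characterized (1) for a fixed transformation in terms of total boundedness. Adams and Nobel (2010) and van Handel (2013) showed that VC classes, and more generally universal Glivenko-Cantelli classes, satisfy (1) for every process. Nobel and Dembo (1993) carried (1) from independent to absolutely regular processes, and Adams and Nobel (2013) showed that it does not carry over to all ergodic ones. Adams and Nobel (2017) proved that for a class that is not totally bounded, even the mean version of (1) fails for a generic conjugate of any transformation. The closest analogue of our question that we know concerns coboundaries: Kornfeld (1999) proved that commuting transformations $S$ and $T$ have the same coboundaries only when $S=T^{\pm1}$.

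It is shown below that the Glivenko-Cantelli classes of a transformation determine its orbits, as unordered sets, and determine nothing else. The conditions of Vapnik-Chervonenkis and Talagrand each retain strictly less information. These facts follow from three exact formulas, valid for every pair of transformations. We then show that the uniform laws of several transformations hold for one common process precisely when the transformations generate an amenable equivalence relation. Finally, every uniform law for independent sequences holds for suitable conjugates of any given transformation.

## 2 Preliminaries

For a finite set $F\subseteq\mathcal X$, the *index* of $\mathcal C$ is $\Delta^{\mathcal C}(F)=|\{C\cap F:C\in\mathcal C\}|$. The class *shatters* a set if $\Delta^{\mathcal C}(F)=2^{|F|}$ for each of its finite subsets $F$. A set $A\in\mathcal B$ is *shattered along* $\mathbf Y$ if $\mathcal C$ shatters $A\cap\{Y_0,Y_1,\ldots\}$ with probability one. Define

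$$\begin{aligned}
\Gamma(\mathcal C,\mathbf Y)&=\lim_n\ \sup_{C\in\mathcal C}\Big|\frac1n\sum_{i=0}^{n-1}I_C(Y_i)-P(C)\Big|,\\
h(\mathcal C,\mathbf Y)&=\lim_n\ \frac1n\log_2\Delta^{\mathcal C}(\{Y_0,\ldots,Y_{n-1}\}),\\
\tau(\mathcal C,\mathbf Y)&=\sup\{P(A):A\text{ is shattered along }\mathbf Y\}.
\end{aligned}$$

By the subadditive ergodic theorem, the two limits exist and are constant with probability one (*cf.* Steele (1978)). We say that $\mathcal C$ has *zero entropy* if $h=0$, and is *stable* if $\tau=0$. For an independent process $\mathbf X$ the classical results read as follows.

**Theorem A (Vapnik and Chervonenkis)** *$\Gamma(\mathcal C,\mathbf X)=0$ if and only if $h(\mathcal C,\mathbf X)=0$.* □

**Theorem B (Talagrand)** *$\Gamma(\mathcal C,\mathbf X)=0$ if and only if $\tau(\mathcal C,\mathbf X)=0$.* □

For a transformation $T$ write

$$[x]_T=\{T^ix:i\in\mathbb Z\},\qquad T^{[n]}x=\{x,Tx,\ldots,T^{n-1}x\}.$$

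After deleting an invariant null set, we may assume that the transformations under discussion are Borel bijections without periodic points. Applying the definition at the points $T^{-k}x$ shows that $A$ is shattered along $T$ if and only if $\mathcal C$ shatters $A\cap[x]_T$ for almost every $x$. The ergodic theorem gives $\tau(\mathcal C,T)\le h(\mathcal C,T)$. Nobel's counterexample is a class with $\tau=h=0<\Gamma$.

Two results of orbit theory are needed, in Section 4 only. Both may be found in Kechris and Miller (2004). Let $\mathcal R$ be the orbit relation of a countable group of measure-preserving bijections. It is *amenable* if there are probability measures $\lambda^n_x$ on the class of $x$, depending measurably on $x$, such that $\|\lambda^n_x-\lambda^n_y\|\to0$ for all equivalent $x,y$ outside a null set. Here $\|\cdot\|$ is the total variation norm.

**Theorem C (Dye (1959))** *For any transformations $S$ and $T$ there is a measure-preserving bijection $\psi$ such that $S$ and $\psi^{-1}T\psi$ have the same orbits almost everywhere.* □

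**Theorem D (Connes, Feldman and Weiss (1981))** *The relation $\mathcal R$ is amenable if and only if, outside a null set, its classes are the orbits of a single measure-preserving bijection.* □

## 3 A Comparison Theorem

Fix transformations $S$ and $T$, and write $x\sim y$ if $y\in[x]_T$. The $T$-orbits partition the trajectory $x,Sx,S^2x,\ldots$. Two lists of numbers describe this partition.

Lemma 1 below shows that, for almost every $x$, the trajectory visits each $T$-orbit with a limiting frequency, and that the list of positive frequencies does not depend on $x$. Denote this list, with multiplicities, by

$$\theta_1\ge\theta_2\ge\cdots,$$

and complete it with zeros if it is finite or empty. Clearly $\sum_j\theta_j\le1$.

Call $A\in\mathcal B$ *coherent* if $A\cap[x]_S$ lies in a single $T$-orbit for almost every $x$. A set of positive measure meets almost every $S$-orbit, so the coherent sets containing a given coherent set of positive measure are closed under countable unions. They therefore have a largest member, up to null sets. For the same reason, two maximal coherent sets are essentially equal or essentially disjoint. We obtain at most countably many disjoint coherent sets $W_1,W_2,\ldots$ such that every coherent set of positive measure is essentially contained in one of them. Put

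$$w_j=P(W_j).$$

By maximality, $W_j\cap[x]_S$ is almost surely the entire intersection of $[x]_S$ with a $T$-orbit. Thus the $w_j$ form a sublist of the $\theta_j$. They are the frequencies of those $T$-orbits that can be singled out measurably.

**Theorem 1** *For all transformations $S$ and $T$, and every $t\in[0,1]$,*

a. $\sup\{\Gamma(\mathcal C,T):\Gamma(\mathcal C,S)\le t\}=1-(\theta_1-t)^+$

b. $\max\{h(\mathcal C,T):h(\mathcal C,S)\le t\}=1-\sum_j(\theta_j-t)^+$

c. $\max\{\tau(\mathcal C,T):\tau(\mathcal C,S)\le t\}=1-\sum_j(w_j-t)^+$

*where $\mathcal C$ ranges over all classes.*

**Corollary 1**

a. *Every Glivenko-Cantelli class for $S$ is Glivenko-Cantelli for $T$ if and only if $[x]_S\subseteq[x]_T$ for almost every $x$.*

b. *Every class with zero entropy for $S$ has zero entropy for $T$ if and only if $\sum_j\theta_j=1$.*

c. *Every class that is stable for $S$ is stable for $T$ if and only if $\sum_jw_j=1$.*

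*In particular, $S$ and $T$ have the same Glivenko-Cantelli classes if and only if they have the same orbits almost everywhere. In that case they assign the same values of $\Gamma$, $h$ and $\tau$ to every class.*

The three properties, which coincide for independent sequences, thus record different features of a transformation. Two examples separate them.

**Example 1.** Suppose that $T=S^2$ is ergodic. Then $\theta_1=\theta_2=1/2$. No set of positive measure is coherent, since it meets both $[x]_T$ and $[Sx]_T$. By the corollary, $S$ and $T$ have the same classes of zero entropy. Yet Theorem 1 provides a class with $\tau(\mathcal C,S)=0$ and $\tau(\mathcal C,T)=1$. This class has $h(\mathcal C,S)\ge1/2$, so stability does not imply zero entropy.

**Example 2.** Let $\mathcal X=(\mathbb R/\mathbb Z)\times\{0,1\}$, let $\alpha$ be irrational, and let $\beta\notin\mathbb Z+\mathbb Z\alpha$. Define

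$$S(y,0)=(y,1),\quad S(y,1)=(y+\alpha,0),\qquad T(y,0)=(y+\beta,1),\quad T(y,1)=(y+\alpha-\beta,0).$$

In either order, the pair has $\theta_1=\theta_2=w_1=w_2=1/2$. Hence $S$ and $T$ have the same classes of zero entropy and the same stable classes, but different Glivenko-Cantelli classes.

The proof of the theorem uses the Rokhlin-Kakutani Lemma (*cf.* Petersen (1983)) in the following form.

**Lemma A (Rokhlin-Kakutani)** *Given $m\ge1$, $\epsilon>0$ and an integrable function $g\ge0$, there is a set $A$ such that $A,SA,\ldots,S^{m-1}A$ are disjoint, their union has measure greater than $1-\epsilon$, and $\int_Ag\,dP\le\frac1mEg$.* □

The last property is obtained by replacing $A$ with the level $S^iA$ over which $g$ has the smallest integral. The sets $S^{[m]}x$ with $x\in A$ are the *columns* of the tower.

Let $\Pi_m(x)$ be the partition of $S^{[m]}x$ induced by $\sim$, and call its cells *blocks*. For $Z\in\mathcal B$ define

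$$\theta_Z(x)=\lim_m\frac1m\big|Z\cap[x]_T\cap S^{[m]}x\big|,\qquad\theta=\theta_{\mathcal X}.$$

**Lemma 1**

a. *The limit $\theta_Z$ exists almost everywhere. The list $\{\theta_j\}$ is almost everywhere constant, and for every $a>0$*
$$P\{\theta=a\}=a\,|\{j:\theta_j=a\}|.\tag{2}$$

b. *For almost every $x$, $\ \limsup_m\frac1m\max_{J\in\Pi_m(x)}|J\cap Z|\le\|\theta_Z\|_\infty$.*

c. *For each $t\in[0,1]$ there is a set $Z$ with $\|\theta_Z\|_\infty\le t$ and $P(Z)=1-\sum_j(\theta_j-t)^+$.*

**Proof:** Let $R$ be the set of $x$ such that $S^ix\sim x$ for infinitely many $i>0$. Outside $R$ we have $\theta_Z=0$. For $x\in R$ let $r(x)$ be the least such $i$, and put $Ux=S^{r(x)}x$. The map $U:R\to R$ is injective and is piecewise a power of $S$. It is therefore a measure-preserving bijection of $R$ modulo null sets. Let $\mathcal I$ be its invariant $\sigma$-field.

The successive visits of the $S$-trajectory of $x\in R$ to $[x]_T$ are the points $U^kx$, and they occur at the times $\sum_{i<k}r(U^ix)$. The ergodic theorem for $U$, applied to the non-negative functions $r$ and $I_Z$, shows that almost everywhere on $R$

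$$\theta=1/E(r\mid\mathcal I),\qquad\theta_Z=\theta\,P(Z\mid\mathcal I),\tag{3}$$

where $1/\infty=0$. The frequency of $[S^ix]_T$ along the trajectory of $x$ is $\theta(S^ix)$. The ordered list of positive frequencies is thus a measurable $S$-invariant function, and so it is constant. The times $i$ at which $\theta(S^ix)=a$ are the times of visits to the finitely many $T$-orbits of frequency $a$. The ergodic theorem for $S$ now gives (2).

For part b, fix $b>\|\theta_Z\|_\infty$ and let

$$G_K=\{y:|Z\cap[y]_T\cap S^{[k]}y|\le bk+K\text{ for all }k\}.$$

Then $P(G_K)\to1$ as $K\to\infty$. Split a block $J\in\Pi_m(x)$ at its earliest point in $G_K$, if it has one. This gives

$$|J\cap Z|\le|S^{[m]}x\setminus G_K|+bm+K.$$

The upper limit in part b is therefore at most $P(G_K^c)+b$. Let $K\to\infty$, and then let $b$ decrease to $\|\theta_Z\|_\infty$.

For part c, put $q=\min(1,t/\theta)$ where $\theta>0$, and $q=1$ elsewhere. Regard $\mathcal X$ as a Borel subset of the line. Since $U$ has no periodic points, its ergodic components $P_x$ are non-atomic. Hence the set

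$$Z=R^c\cup\{x\in R:P_x\{y:y\le x\}\le q(x)\}$$

satisfies $P(Z\mid\mathcal I)=q$ on $R$. By (3) we have $\theta_Z\le t$, and by (2)

$$P(Z)=Eq=\Big(1-\sum_j\theta_j\Big)+\sum_j\min(\theta_j,t).\qquad\square$$

Call a measurable function $\phi$ of finite subsets of $\mathcal X$ a *gauge* if $0\le\phi(F)\le|F|$, and $\phi(F\cup F')\le\phi(F)+\phi(F')$ whenever $F$ and $F'$ are disjoint. The subadditive ergodic theorem gives

$$\frac1n\phi(T^{[n]}x)\to\bar\phi(T):=\inf_n\frac1nE\phi(T^{[n]}x)\quad\text{a.e. and in mean.}$$

We will use the gauges

$$\log_2\Delta^{\mathcal C}(F),\qquad\max_{C\in\mathcal C}|C\cap F|,\qquad\sup_{C\in\mathcal C}\big||C\cap F|-|F|P(C)\big|.\tag{4}$$

The first two are monotone in $F$. The next lemma is a boundary estimate of a kind familiar from the orbital approach to entropy (Rudolph and Weiss (2000), Danilenko (2001)).

**Lemma 2** *Suppose that the classes $J(y)$ of a Borel equivalence relation are finite, and that $J(y)\subseteq[y]_T$ for almost every $y$. Then every gauge satisfies $\bar\phi(T)\le E\big[\phi(J(y))/|J(y)|\big]$.*

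**Proof:** Let $f(y)=\phi(J(y))/|J(y)|$, and let $Q_L$ be the set of $y$ for which $J(y)\not\subseteq\{T^iy:|i|\le L\}$. Divide $T^{[n]}x$ into the classes that it contains and a remainder. Each point of the remainder is among the first or last $L$ points of the segment, or lies in $Q_L$. Thus

$$\phi(T^{[n]}x)\le\sum_{i=0}^{n-1}f(T^ix)+2L+|Q_L\cap T^{[n]}x|.$$

It follows that $\bar\phi(T)\le Ef+P(Q_L)$, and $P(Q_L)\to0$ as $L\to\infty$. □

**Proposition 1** *For every monotone gauge $\phi$ and every $k\ge0$,*

$$\bar\phi(T)\le k\,\bar\phi(S)+1-(\theta_1+\cdots+\theta_k).$$

**Proof:** Let $g_m(x)=\sum_{J\in\Pi_m(x)}\phi(J)$, and apply Lemma A with $g=g_m$. Partition the tower into the blocks of its columns, and its complement into single points. Lemma 2 applies to this partition and gives

$$\bar\phi(T)\le\int_Ag_m\,dP+\epsilon\le\frac1mEg_m+\epsilon.$$

As $\epsilon$ is arbitrary, $\bar\phi(T)\le\frac1mEg_m$ for every $m$.

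Fix a typical $x$, and choose distinct $T$-orbits $O_1,\ldots,O_k$ that its $S$-trajectory visits with frequencies $\theta_1,\ldots,\theta_k$. Bound $\phi(J)$ by $\phi(S^{[m]}x)$ for the blocks in these orbits, and by $|J|$ for all other blocks. Then

$$g_m(x)\le k\,\phi(S^{[m]}x)+m-\sum_{j=1}^k|O_j\cap S^{[m]}x|.$$

Divide by $m$ and let $m\to\infty$. Since $g_m/m\le1$, Fatou's lemma completes the proof. □

We turn to the extremal classes. Let $\mathcal A\subseteq\mathcal B$ be a countable algebra that separates points and is invariant under $S$ and $S^{-1}$. It may be enlarged to contain any countably many prescribed sets. Each point is a decreasing intersection of members of $\mathcal A$, and so lies in members of arbitrarily small measure.

Nobel's sets are the lower halves of towers of growing height. The next construction uses a single tower, and lets the selected levels vary from column to column.

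**Proposition 2** *For $t\in[0,1]$ and $\epsilon>0$ there is a class with $\Gamma(\mathcal C,S)\le t$ and $\Gamma(\mathcal C,T)\ge1-(\theta_1-t)^+-5\epsilon$.*

**Proof:** Put $k=\min(m,\lceil(\theta_1+\epsilon)m\rceil)$ and $k'=(k-\lfloor tm\rfloor)^+$. Call $x$ *bad* if $\Pi_m(x)$ has a block with more than $k$ points. Since $\|\theta\|_\infty=\theta_1$, Lemma 1b allows us to fix $m>2/\epsilon$ so that the bad points have measure less than $\epsilon$. Apply Lemma A with $g$ their indicator. The union $G$ of the columns over points of $A$ that are not bad then has $P(G)\ge1-2\epsilon$.

Assume that $A\in\mathcal A$. Let $\mathcal C$ consist of all $C\in\mathcal A$ that lie in the tower and contain between $k'$ and $k$ points of every column. Each such set satisfies $k'P(A)\le P(C)\le kP(A)$. If $S^{[n]}x$ contains $N$ points of $A$, then

$$k'(N-1)\le|C\cap S^{[n]}x|\le k(N+1).$$

As $N/n\to P(A)$, we conclude that $\Gamma(\mathcal C,S)\le(k-k')P(A)\le t$.

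Now let $F=G\cap T^{[n]}y$. This set meets the columns over finitely many points $x_1,\ldots,x_l\in A$. It has at most $k$ points in each, because it lies in one $T$-orbit. Choose disjoint sets $B_i\in\mathcal A$ with $x_i\in B_i\subseteq A$ and total measure less than $\epsilon/m$. Over $B_i$ select $k$ levels, including those occupied by $F$ in the column over $x_i$. Over the rest of $A$ select the lowest $k'$ levels. The result is a set $C\in\mathcal C$ with $F\subseteq C$ and

$$P(C)\le k'/m+\epsilon\le(\theta_1-t)^++3\epsilon.$$

Since $|F|/n\to P(G)$ for almost every $y$, the lower bound on $\Gamma(\mathcal C,T)$ follows. □

**Proposition 3** *For every $Z\in\mathcal B$ there is a class $\mathcal C$ such that*

a. *$Z$ is shattered along $T$*

b. *$h(\mathcal C,S)\le\|\theta_Z\|_\infty$*

c. *every set shattered along $S$ is coherent and is essentially contained in $Z$.*

**Proof:** Call a set $D$ *$L$-pure* if $u\sim S^iu$ whenever $u\in D$, $S^iu\in D$ and $0<i<L$. Let $\mathcal A$ contain $Z$ and the sets $V_i=\{u:S^iu\sim u\}$. We claim that, for each $L$, the $L$-pure subsets of $Z$ belonging to $\mathcal A$ shatter every finite set $F\subseteq Z\cap[x]_T$.

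Let $F'\subseteq F$. For $y\in F'$ choose $B_y\in\mathcal A$ with $B_y\subseteq Z$ and $B_y\cap F=\{y\}$. Shrink these sets so that, for all $y,z\in F'$ and $0<i<L$,

$$B_y\subseteq V_i\ \text{ if }S^iy=z,\qquad S^iB_y\cap B_z=\emptyset\ \text{ if }S^iy\ne z.$$

The first requirement can be met because $y\sim z$. For the second, take $H\in\mathcal A$ containing $z$ but not $S^iy$, intersect $B_z$ with $H$, and remove $S^{-i}H$ from $B_y$. The set $D=\bigcup_{y\in F'}B_y$ has $D\cap F=F'$. If $u\in B_y$ and $S^iu\in B_z$ with $0<i<L$, then $S^iy=z$, and hence $u\in V_i$. Thus $D$ is $L$-pure, which proves the claim.

As $\mathcal A$ is countable, some finite family $\mathcal C_L$ of $L$-pure subsets of $Z$ shatters $Z\cap T^{[L]}x$ for all $x$ outside a set of measure $2^{-L}$. Define $\mathcal C=\bigcup_{L\ge1}\mathcal C_L$. Part a follows from the Borel-Cantelli lemma.

Let $\mathcal D_m=\bigcup_{L\ge m}\mathcal C_L$. This class omits only finitely many members of $\mathcal C$, so it has the same entropy. Each of its members meets $S^{[m]}x$ in a subset of $J\cap Z$ for a single block $J$. Therefore

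$$h(\mathcal C,S)\le\frac1mE\log_2\Delta^{\mathcal D_m}(S^{[m]}x)\le\frac{\log_2m}m+\frac1mE\max_{J\in\Pi_m(x)}|J\cap Z|.$$

Part b follows from Lemma 1b and Fatou's lemma.

Finally, suppose that $A$ is shattered along $S$ and that $P(A)>0$. Almost every point of $A$ lies in a member of $\mathcal C$, and hence in $Z$. For almost every $x$ the set $A\cap[x]_S$ is infinite and shattered, so any two of its points lie together in infinitely many members of $\mathcal C$. Each $\mathcal C_L$ is finite, so the two points lie together in $L$-pure sets with $L$ arbitrarily large. They therefore belong to the same $T$-orbit, and $A$ is coherent. □

**Proof of Theorem 1:** Suppose that $\Gamma(\mathcal C,S)\le t$. Divide $\mathcal C$ into finitely many subclasses, on each of which $P(C)$ lies in an interval $[p,p+\epsilon]$. For such a subclass the second gauge in (4) has $\bar\phi(S)\le p+\epsilon+t$. Proposition 1 with $k=1$ gives

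$$\bar\phi(T)-p\le t+\epsilon+1-\theta_1.$$

The left side bounds the limiting upper deviation of the subclass along $T$. The same argument, applied to the complements of the sets in $\mathcal C$, bounds the lower deviation. Hence $\Gamma(\mathcal C,T)\le\min(1,t+1-\theta_1)$. Together with Proposition 2, this proves part a.

If $h(\mathcal C,S)\le t$, then Proposition 1 gives

$$h(\mathcal C,T)\le\inf_{k\ge0}\Big(1-\sum_{j=1}^k(\theta_j-t)\Big)=1-\sum_j(\theta_j-t)^+.$$

For equality, apply Proposition 3 to the set $Z$ of Lemma 1c. The resulting class has $h(\mathcal C,S)\le t$ and $h(\mathcal C,T)\ge\tau(\mathcal C,T)\ge P(Z)$. This proves part b.

Suppose that $\tau(\mathcal C,S)\le t$, and let $A$ be shattered along $T$. Almost every $S$-orbit meets only $T$-orbits on which $A$ is shattered. By coherence, $A\cap W_j$ is then shattered along $S$, so that $P(A\cap W_j)\le\min(w_j,t)$. It follows that $P(A)\le1-\sum_j(w_j-t)^+$.

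For equality, form $Z$ by removing from $\mathcal X$ a subset of each $W_j$ of measure $(w_j-t)^+$. Every coherent subset of $Z$ has measure at most $t$. The class of Proposition 3 therefore has $\tau(\mathcal C,S)\le t$ and $\tau(\mathcal C,T)\ge P(Z)$. □

**Proof of Corollary 1:** Take $t=0$ in the theorem. Parts b and c are immediate, and the condition obtained in part a is $\theta_1=1$. If it holds, (2) gives $\theta(x)=\theta(Sx)=1$ almost everywhere. Two different $T$-orbits cannot both have frequency one, so $Sx\sim x$ almost everywhere, and hence $[x]_S\subseteq[x]_T$ almost everywhere.

Conversely, this inclusion gives $\theta_1=w_1=1$. All three formulas of the theorem then equal $t$, so none of $\Gamma$, $h$ and $\tau$ increases in passing from $S$ to $T$. Exchanging $S$ and $T$ gives the final assertions. □

## 4 Applications

No mixing or spectral property can be read from the uniform laws of a process.

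**Corollary 2** *For every process $\mathbf Y$ and every transformation $T$ there is a measure-preserving map $f:\mathcal X\to\mathcal X$ such that $\mathbf Y$ and $\{f(T^ix)\}$ assign the same values of $\Gamma$, $h$ and $\tau$ to every class.*

**Proof:** The two-sided path space of $\mathbf Y$ is standard and non-atomic. Identifying it with $\mathcal X$, we may write $Y_i=f(S^ix)$ for a transformation $S$. By Theorem C the identification can be chosen so that $S$ and $T$ have the same orbits. For $\Gamma$ and $h$, apply Corollary 1 to $f^{-1}\mathcal C$. The value of $\tau$ depends only on the sets $f([x]_S)=f([x]_T)$. □

For example, Theorems A and B hold without change for a suitable function of an irrational rotation.

The union of two Glivenko-Cantelli classes for one process is again Glivenko-Cantelli. If the two classes come from different transformations, there may be no process at all for their union.

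**Theorem 2** *For transformations $T_1,\ldots,T_d$ the following are equivalent.*

a. *Some process satisfies (1) for every class that is Glivenko-Cantelli for one of the $T_j$.*

b. *Some transformation has this property.*

c. *The orbit relation $\mathcal R$ of the group generated by $T_1,\ldots,T_d$ is amenable.*

*If these conditions fail, there are classes $\mathcal K_j$ with $\Gamma(\mathcal K_j,T_j)=0$ whose union is not Glivenko-Cantelli for any process.*

The conditions fail, for instance, for the two generators of the free group acting by Bernoulli shifts (*cf.* Kechris and Miller (2004)). The proof rests on a single test class for each transformation.

**Proposition 4** *For every transformation $S$ there is a class $\mathcal K$ with $\Gamma(\mathcal K,S)=0$ such that every finitely supported probability measure $\nu$ satisfies*

$$\sum_y|\nu\{y\}-\nu\{Sy\}|\le6\sup_{C\in\mathcal K}|\nu(C)-P(C)|.$$

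**Proof:** Choose $A_1$ of positive measure with $A_1\cap SA_1=\emptyset$, and discard the invariant null set of points that visit $A_1$ only finitely often in forward time. Divide the complement of $A_1$ into $A_2$ and $A_3$ according to the parity of the time needed to reach $A_1$. Then $A_i\cap SA_i=\emptyset$ for $i=1,2,3$. Assume that these sets belong to $\mathcal A$, and let $\mathcal K$ consist of the sets

$$C=B\cup S(A_i\setminus B),\qquad B\in\mathcal A,\ B\subseteq A_i,\ i=1,2,3.$$

Such a set has $P(C)=P(A_i)$. The numbers of visits of $S^{[n]}x$ to $C$ and to $A_i$ differ by at most one, so $\Gamma(\mathcal K,S)=0$. Moreover

$$\nu(C)=\nu(SA_i)+\sum_{y\in B}(\nu\{y\}-\nu\{Sy\}).$$

Only finitely many $y\in A_i$ give a non-zero term. One choice of $B$ selects exactly the positive terms, and another exactly the negative ones. The two resulting values of $\nu(C)-P(C)$ differ by $\sum_{y\in A_i}|\nu\{y\}-\nu\{Sy\}|$. Sum over $i$. □

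**Proof of Theorem 2:** If $\mathcal R$ is amenable, Theorem D provides a measure-preserving bijection $T$ whose orbits contain those of every $T_j$. It is ergodic because $T_1$ is, and Corollary 1 gives b. Clearly b implies a.

Let $\mathcal K_j$ be the class of Proposition 4 for $T_j$, and suppose that $\bigcup_j\mathcal K_j$ is Glivenko-Cantelli for a process $\mathbf Y$. It remains only to show that $\mathcal R$ is amenable.

Let $\nu_\omega$ be the empirical measure of $\omega=(Y_0,\ldots,Y_{n-1})$. Given $\omega$, draw a point $\xi$ from $\nu_\omega$. Then $\xi$ has distribution $P$. Let $M^n_x$ be the conditional distribution of $\omega$ given $\xi=x$.

The pairs $(\omega,\xi)$ and $(\omega,T_j^{-1}\xi)$ have the same two marginal distributions. The total variation distance between their joint distributions can therefore be computed by conditioning on either coordinate. This gives

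$$\int\|M^n_x-M^n_{T_jx}\|\,dP(x)=E\sum_y|\nu_\omega\{y\}-\nu_\omega\{T_jy\}|,\tag{5}$$

and the right side tends to zero by Proposition 4.

Write $[x]$ for the $\mathcal R$-class of $x$. For almost every $x$, the measure $M^n_x$ is carried by samples that contain $x$. We may thus define a probability measure on $[x]$ by

$$\lambda^n_x=\int\nu_\omega(\,\cdot\mid[x])\,dM^n_x(\omega).$$

Since $[T_jx]=[x]$, we have $\|\lambda^n_x-\lambda^n_{T_jx}\|\le\|M^n_x-M^n_{T_jx}\|$. By (5) there is a subsequence along which these norms tend to zero for every $j$ and almost every $x$. The triangle inequality extends the convergence from the generators to every element of the group. Hence $\mathcal R$ is amenable. □

The last result is a positive counterpart to the counterexamples of Adams and Nobel (2013, 2017). Give the group of measure-preserving bijections the weak topology, in which $\psi_n\to\psi$ if $P(\psi_nA\,\triangle\,\psi A)\to0$ for every $A\in\mathcal B$.

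**Theorem 3** *Let $\mathcal C$ be a class, $T$ a transformation, and $\mathbf X$ an independent process. Then*

$$\Gamma(\mathcal C,\psi^{-1}T\psi)\le\Gamma(\mathcal C,\mathbf X)$$

*for a dense set of $\psi$. In particular, every Glivenko-Cantelli class for $\mathbf X$ is Glivenko-Cantelli for some conjugate of $T$.*

**Proof:** Identify $(\mathcal X,P)$ with the group $(\mathbb Z/2\mathbb Z)^{\mathbb N}$ and its Haar measure. Let $u_1,u_2,\ldots$ be independent with distribution $P$, and let $H_k$ be the finite subgroup generated by $u_1,\ldots,u_k$. With $\phi$ the third gauge in (4), put

$$d_k=\int\frac{\phi(x+H_k)}{|H_k|}\,dP(x).$$

The uniform distribution on $x+H_k$ is the average, over $v\in H_k$, of the empirical measures of $x+v+u_1,\ldots,x+v+u_k$. By convexity and translation invariance,

$$d_k\le\int\sup_{C\in\mathcal C}\Big|\frac1k\sum_{i=1}^kI_C(x+u_i)-P(C)\Big|\,dP(x).$$

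For fixed $x$ the points $x+u_i$ are independent with distribution $P$. The mean of the right side therefore tends to $\Gamma(\mathcal C,\mathbf X)$. The subgroup $H=\bigcup_kH_k$ is dense with probability one. By Fatou's lemma we may fix the $u_i$ so that $H$ is dense and $\liminf_kd_k\le\Gamma(\mathcal C,\mathbf X)$.

The relation whose classes are the cosets $x+H$ is amenable, as one sees by taking $\lambda^k_x$ uniform on $x+H_k$. It is ergodic because $H$ is dense. By Theorem D its classes are the orbits of a transformation $S$. Lemma 2 gives $\Gamma(\mathcal C,S)\le d_k$ for every $k$, and so $\Gamma(\mathcal C,S)\le\Gamma(\mathcal C,\mathbf X)$.

By Theorem C, some conjugate $\psi_0^{-1}T\psi_0$ has the same orbits as $S$. This remains true if $\psi_0$ is replaced by $\psi_0g$, where $g$ is any measure-preserving bijection that maps each $S$-orbit onto itself. Since $S$ is ergodic, such maps $g$ are weakly dense (Kechris (2010), Section 3). An application of Corollary 1 completes the proof. □
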